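# Minimax Rates for Time-Varying Model Averaging Weights in Network Vector Autoregressions with Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the limiting optimal model averaging weights can be estimated in a time-varying multi-layer network vector autoregression with $N$ nodes and $T$ dates. The numbers of predictors and candidate models are fixed, the design is nonsingular, $N(\log T)^3\le T^2$, and the lower bounds use Gaussian errors. No bound is placed on the number of followers of a node. We prove lower and upper bounds in terms of one modulus of continuity. For Lipschitz parameter paths and under a non-degeneracy condition, the minimax rate is $T^{-1/3}\|v\|_{3/2}$, where $v$ is the influence vector of the network. It is attained by giving every node its own window. The penalized criterion of Li, Sun and Wu (2026), with its best deterministic bandwidth, has the exact rate $T^{-1/3}\|v\|_2^{2/3}$. In a family of power-law networks, the rate $(NT)^{-1/3}$ is attainable precisely when the degree exponent exceeds $5/2$, and their criterion attains it precisely when the exponent exceeds $3$.

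## 1 Introduction

The network vector autoregression (VAR) of Zhu et al. (2017) describes a large panel of time series through a few spillover, momentum and nodal coefficients. When agents are linked through several channels, a forecaster can fit one model per channel and average the forecasts. Time-varying weights for such averages were developed by Sun et al. (2021, 2023). Li, Sun and Wu (2026), henceforth LSW, bring this approach to multi-layer networks whose coefficients and node-specific error variances change smoothly. They use the weights selected by their penalized time-varying model averaging (PTVMA) criterion both to forecast inflation and to judge which channel transmits it. For fixed dimensions, their Remark 3.6 bounds the weight error at the forecast origin by $h^{1/2}+(\log T/(NTh))^{1/4}$, where $h$ is the bandwidth. This is at best $(\log T/(NT))^{1/6}$.

Optimal rates are known in several neighbouring problems. Tsybakov (2003), Bellec (2018) and Peng (2026) obtain minimax regrets for aggregation in static regression. Chen and Maung (2020) study local linear combination weights for a single series, and Brock and Nagler (2026) derive fast rates for weighted risk minimization under drift. Hayes and Levin (2024) give lower bounds for peer effects caused by collinearity. These works do not address what a growing network reveals about the best combination of misspecified models.

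Meanwhile, it is well understood that shocks to highly influential agents average out slowly (Gabaix, 2011; Acemoglu et al., 2012; Pesaran and Yang, 2020). The usual measure of this effect is the Euclidean norm of an influence vector $v$. Hubs matter for model averaging because the best combination of misspecified models depends on the second moments of the predictors, and hence on the current variances of the hubs.

In this paper, we show that the statistical limit is set by a different norm. Our target is the minimizer of the limiting forecast risk. We keep the dimensions fixed, assume a nonsingular design and $N(\log T)^3\le T^2$, and prove lower bounds for Gaussian errors. For Lipschitz paths the findings are as follows.

1. The data cannot reliably distinguish current variance vectors within $\ell_3$ distance of order $T^{-1/3}$. One estimator attains the resulting bound for all candidate sets, whatever the follower counts. For non-degenerate weights (Assumption 3), the minimax rate is $T^{-1/3}\|v\|_{3/2}$.
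2. Under the same condition and with a penalty of order at most $(NTh)^{1/2}$, the best rate of PTVMA over deterministic bandwidths is $T^{-1/3}\|v\|_2^{2/3}$. When influence is evenly spread, this is $(NT)^{-1/3}$, essentially the square of the LSW rate, and it cannot be improved.
3. In a family of power-law networks the two rates have different critical exponents, $5/2$ and $3$. At $5/2$, the exponent chosen in the simulations of LSW, PTVMA loses a factor $N^{1/9}$ up to logarithms. No network produces a larger ratio between the two rates.

Twice differentiable paths are covered as well. Several of our tools are borrowed. The modulus of continuity follows Donoho and Liu (1991), rounding a pilot estimator is Le Cam's device (Le Cam and Yang, 2000), and our windows are built from the sensitivities used in sampling algorithms (Langberg and Schulman, 2010).

Section 2 describes the model and the estimators, Section 3 states the general theory, Section 4 treats power-law networks, and Section 5 concludes. Proofs are given in two appendices.

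## 2 Model and methodology

This section defines the optimal weights and two ways of estimating them. We write $\|\cdot\|_\nu$ for the $\ell_\nu$ norm and $\|\cdot\|$ for the Euclidean or operator norm.

### 2.1 Time-varying multi-layer network VAR

Let $W_1,\dots,W_K$ be known nonnegative $N\times N$ matrices with unit row sums, and let $X$ be a known $N\times Q$ matrix. With $\tau_t=t/T$, the model of LSW is

$$
Y_t=\sum_{k=1}^K\beta_k(\tau_t)W_kY_{t-1}+\sum_{l=1}^P\alpha_l(\tau_t)Y_{t-l}+X\gamma(\tau_t)+\epsilon_t=:Z_{t-1}\theta(\tau_t)+\epsilon_t, \tag{2.1}
$$

where $\epsilon_{jt}=a_j(\tau_t)^{1/2}u_{jt}$. The matrix $Z_{t-1}$ has $d=K+P+Q$ columns and rows $Z_{j,t-1}^\top$. We allow $P=0$ and $Q=0$. The causal solution of (2.1) is observed for $-P\le t\le T$.

Let $\Theta$ be the box $|\beta_k|\le\bar\beta_k$, $|\alpha_l|\le\bar\alpha_l$, $\|\gamma\|_\infty\le\bar\gamma$. The bounds are positive and $\rho=\sum_k\bar\beta_k+\sum_l\bar\alpha_l<1$. The class $\mathcal F_1$ consists of the paths $\eta=(\theta(\cdot),a(\cdot))$ from $(-\infty,1]$ to $\Theta\times[1/2,2]^N$ with $L$-Lipschitz coordinates. In $\mathcal F_2\subset\mathcal F_1$, the coordinates also have $L$-Lipschitz derivatives on $[0,1]$. The interior class $\mathcal F_s^\circ$ is defined with $L/2$ and $0.9\,\Theta\times[3/4,3/2]^N$. For $s\in\{1,2\}$ put

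$$
q=2+1/s,\qquad 1/p+1/q=1 .
$$

Thus $(p,q)=(3/2,3)$ for $s=1$, and $(p,q)=(5/3,5/2)$ for $s=2$.

As in Acemoglu et al. (2012), influence is measured through a Leontief inverse:

$$
\bar A=\rho^{-1/2}\Big(\sum_k\bar\beta_kW_k+\sum_l\bar\alpha_lI\Big),\qquad D=(I-\bar A)^{-1},\qquad v=N^{-1}D^\top\mathbf 1 .
$$

Every row sum of $D$ equals $(1-\sqrt\rho)^{-1}$, and so does $\|v\|_1$. Also $v_j\ge1/N$, so $\|v\|_p\ge N^{-1/q}$ and $\|v\|_2\ge N^{-1/2}$.

### 2.2 Optimal weights and PTVMA

Let $G(\theta,a)=N^{-1}\mathsf E[Z_t^\top Z_t]$ for the stationary model with constant parameters $(\theta,a)$. This matrix is affine in the variances:

$$
G(\theta,a)=V_0(\theta)+\sum_{j=1}^Na_jV_j(\theta). \tag{2.2}
$$

The matrices $V_j(\theta)$ are known functions of $\theta$, and (2.2) defines $G$ for all $a\in\mathbb R^N$.

Candidate $m\in\{1,\dots,M\}$ uses $d_m$ predictors, picked by a $d_m\times d$ selection matrix $\Pi_m$. Its pseudo-true coefficient vector is

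$$
\Lambda^m=\Pi_m^\top(\Pi_mG\Pi_m^\top)^{-1}\Pi_mG\theta .
$$

Let $\Lambda=(\Lambda^1,\dots,\Lambda^M)$ and let $\mathscr W$ be the unit simplex. The optimal weights are

$$
w^*(\theta,a)\in\arg\min_{w\in\mathscr W}\mathcal R(w),\qquad \mathcal R(w)=(\theta-\Lambda w)^\top G(\theta-\Lambda w). \tag{2.3}
$$

Our target is $w^*=w^*(\eta(1))$. Up to scale and an additive constant, $\mathcal R$ is the limiting risk $R^*_{T+1}$ of LSW with the parameters frozen at date $T$. Their Theorem 3.5 is centred at the minimizer of the risk with estimated coefficients, which depends on $h$. A minimax comparison needs a target that does not depend on the procedure, and our comparisons with their rate are subject to this change of centring.

Let $\widehat\Lambda_t^m$ be the local linear estimate for candidate $m$ at date $t$, with kernel $\mathcal K$ and bandwidth $h$, padded with zeros. The PTVMA weight $\widehat w_T$ minimizes over $\mathscr W$

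$$
\sum_{t=1}^T\mathcal K\Big(\frac{t-T}{Th}\Big)\big\|Y_t-Z_{t-1}\widehat\Lambda_tw\big\|^2+\lambda\sum_{m=1}^Mw^md_m . \tag{2.4}
$$

### 2.3 Node-specific windows

Our estimator applies to any target $\psi(\theta,a)=\Phi(\theta,G(\theta,a))$, where $\Phi$ is a bounded Borel map into a Euclidean space. For the weights, $\Phi$ is a measurable choice of minimizer in (2.3), set to a fixed point of $\mathscr W$ when $G$ is not positive definite.

**Algorithm 1.**

*Step 1: Estimate the coefficients.* Let $n_0=\lceil T(NT)^{-1/(2s+1)}\rceil$. Regress $Y_t$ on $Z_{t-1}$ and $\frac{t-T}{n_0}Z_{t-1}$ over the last $n_0$ dates. Let $\tilde\theta$ be a point of $\Theta\cap(NT)^{-1/q}\mathbb Z^d$ nearest to the first block of coefficients.

*Step 2: Choose the windows.* Let $\mathcal V\subset\mathbb R^N$ be spanned by $\mathbf 1$ and the $d^2$ vectors $(V_j(\tilde\theta)_{kk'})_{1\le j\le N}$. Put

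$$
\ell_j=\max\{|x_j|^p:\ x\in\mathcal V,\ \|x\|_p=1\},\qquad n_j=\big\lceil T(\ell_j/T)^{1/(2s+1)}\big\rceil .
$$

*Step 3: Estimate the variances and plug in.* Compute

$$
\tilde a_j=\sum_{i=0}^{n_j-1}\frac{4n_j-2-6i}{n_j(n_j+1)}\big(y_{j,T-i}-Z_{j,T-i-1}^\top\tilde\theta\big)^2
$$

and return $\tilde\psi=\psi(\tilde\theta,\tilde a)$.

Nodes with a large effect on $G$ receive long windows, because their sampling errors dominate. The other nodes receive short windows, because their sampling errors cancel while their biases can accumulate.

## 3 Asymptotic theory

Section 3.1 gives the minimax bounds and Section 3.2 gives the exact rate of PTVMA. Limits are taken as $T\to\infty$, and $N$ and the network may depend on $T$. Constants $c,C>0$ and $O_P$ bounds are uniform over the networks and paths that satisfy the stated assumptions.

### 3.1 Minimax theory

**Assumption 1.** (i) The $u_{jt}$ are i.i.d. with mean zero, unit variance and a bounded fourth moment. (ii) $K,P,Q,M,L$ and $\Theta$ are fixed, and the entries of $X$ are uniformly bounded. (iii) $N(\log T)^3\le T^2$.

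**Assumption 2.** For a constant $\kappa>0$, $\lambda_{\min}(G(\theta,a))\ge\kappa$ on $\Theta\times[1/2,2]^N$.

**Remark 3.1.** Neither assumption bounds the column sums or operator norms of the layers. In particular, we do not impose the $(NTh)^{1/2}$ concentration in Assumption 3(ii) of LSW. When $P=Q=0$, Assumption 2 holds if the matrix $(N^{-1}\operatorname{tr}W_k^\top W_{k'})_{k,k'}$ is uniformly positive definite. It can fail for dense layers.

For $\eta(1)=(\theta,a)$ and $r>0$, define

$$
\begin{aligned}
\mathcal N_\eta(r)&=\big\{(\theta+b,a+\delta):\ \theta+b\in\Theta,\ \|b\|\le r(NT)^{-1/q},\ \|\delta\|_q\le rT^{-1/q}\big\},\\
\omega_\eta(r)&=\sup_{z\in\mathcal N_\eta(r)}\|\psi(z)-\psi(\eta(1))\|.
\end{aligned}
$$

**Theorem 3.1.** *Let Assumption 1 hold with Gaussian errors, and fix $r>0$. For all large $T$ and every $\eta\in\mathcal F_s^\circ$, there is $\eta'\in\mathcal F_s$ with $\eta'(1)\in\mathcal N_\eta(r)$ such that every estimator $\widehat\psi$ satisfies*

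$$
\max_{\bar\eta\in\{\eta,\eta'\}}\mathsf P_{\bar\eta}\Big(\|\widehat\psi-\psi(\bar\eta(1))\|\ge\tfrac13\omega_\eta(r)\Big)\ge\tfrac14e^{-C(r^2+r^q)} .
$$

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. For each $\varepsilon>0$ there is $r>0$ such that, for all large $T$ and every $\eta\in\mathcal F_s$, Algorithm 1 satisfies*

$$
\mathsf P_\eta\Big(\|\tilde\psi-\psi(\eta(1))\|\le\omega_\eta(r)\Big)\ge1-\varepsilon .
$$

*One event of probability at least $1-\varepsilon$ serves for all $\Phi$.*

**Remark 3.2.** The same modulus appears in both bounds, at radii determined by the probability level. The theorems apply to every candidate set, including those whose optimal weights lie on the boundary of the simplex.

An explicit rate requires a condition at the point $\eta(1)$.

**Assumption 3.** For a constant $\kappa'>0$:

(i) $\|\Lambda z\|\ge\kappa'\|z\|$ whenever $\mathbf 1^\top z=0$.

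(ii) $\min_mw^{*m}\ge\kappa'$.

(iii) The gradients $g^m=(\partial w^{*m}/\partial a_j)_{j\le N}$ satisfy $\max_m\|g^m\|_\nu\ge\kappa'\|v\|_\nu$ for $\nu=1,p,2$.

**Remark 3.3.** Part (i) identifies the weights and plays the role of Assumption 5(i) of LSW. Together with (ii), it makes $w^*$ differentiable. Part (iii) says that influential nodes actually affect the weights. Some such condition is needed: rescaling $G$ leaves $w^*$ unchanged, so a hub with $V_j$ proportional to $G$ has no effect. Section 4 verifies all three parts for a family of networks.

**Corollary 3.1.** *Let $\psi=w^*$, fix $r>0$, and let Assumptions 1, 2 and 3(i) hold. Then $\omega_\eta(r)\le CrT^{-1/q}\|v\|_p$ for large $T$. If Assumption 3(ii)(iii) also holds, then $\omega_\eta(r)\ge crT^{-1/q}\|v\|_p$. At such a path in $\mathcal F_s^\circ$, with Gaussian errors, the minimax rate in the sense of Theorems 3.1 and 3.2 is therefore*

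$$
T^{-1/3}\|v\|_{3/2}\quad(s=1),\qquad\qquad T^{-2/5}\|v\|_{5/3}\quad(s=2).
$$

**Remark 3.4.** Under Assumptions 2 and 3(i)(ii), $\mathcal R(w)-\mathcal R(w^*)\asymp\|w-w^*\|^2$ on $\mathscr W$, so the excess risk has the squared rate. By contrast, $\Phi(\theta,G)=\theta$ has modulus at most $r(NT)^{-1/q}$ on every network. Hubs thus do not slow the estimation of the correctly specified full model. The lower bound concerns combination weights and does not apply to all forecasts.

### 3.2 The exact rate of PTVMA

**Assumption 4.** The kernel $\mathcal K$ is symmetric, Lipschitz, positive on $(-1,1)$ and zero elsewhere. The tuning parameters $h$ and $\lambda\ge0$ are deterministic, with $h\to0$ and $Th\to\infty$.

**Theorem 3.3.** *Let Assumptions 1, 2 and 4 hold, and put $\Delta_T=T^{-1/3}\|v\|_2^{2/3}$.*

*(i) For $\eta\in\mathcal F_1$ satisfying Assumption 3(i),*

$$
\|\widehat w_T-w^*\|=O_P\Big(h+\frac{\|v\|_2}{(Th)^{1/2}}+\frac{\lambda}{NTh}\Big).
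$$

*The last term can be omitted if the $d_m$ are all equal.*

*(ii) Let the errors be Gaussian, and let either $\lambda=O((NTh)^{1/2})$ or the $d_m$ be all equal. Suppose that a constant path $(\theta^0,a^0)\in\mathcal F_s^\circ$ satisfies Assumption 3. Then, for any bandwidth sequence and all large $T$, there is $\eta\in\mathcal F_2$ with $\theta(\cdot)\equiv\theta^0$ and $\|a(1)-a^0\|_2=o(1)$ such that*

$$
\mathsf P_\eta\big(\|\widehat w_T-w^*(\eta(1))\|\ge c\Delta_T\big)\ge1/4 .
$$

**Remark 3.5.** Under the penalty condition in (ii), the choice $h=\Delta_T$ attains the rate $\Delta_T$. If $\max_jv_j=O(1/N)$, as for doubly stochastic layers, then $\Delta_T\asymp(NT)^{-1/3}$ and PTVMA is minimax for $s=1$. It gains nothing from a second derivative. In general, Hölder's inequality and $\|v\|_{3/2}\ge N^{-1/3}$ give

$$
c\|v\|_{3/2}\le\|v\|_2^{2/3}\le\|v\|_{3/2}^{2/3}\le N^{1/9}\|v\|_{3/2}. \tag{3.1}
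$$

## 4 Power-law networks

We next show that the largest gap permitted by (3.1) occurs, up to a logarithm. Take $K=2$, $P=Q=0$ and $\bar\beta_1=\bar\beta_2=1/4$, and let the candidates be the two single-layer models.

In layer 2, node $i$ follows node $i+1$ modulo $N$. In layer 1, node $i$ follows one leader $J(i)$. The leaders are drawn independently of one another and of the errors, with $J(i)$ drawn from

$$
\pi_j\propto j^{-1/(\chi-1)},\qquad 1\le j\le N,
$$

conditioned on $J(i)\notin\{i,i+1\}$. Here $\chi>2$ is fixed. Node $j$ has an expected number of followers of order $(N/j)^{1/(\chi-1)}$, which corresponds to a power law with degree exponent $\chi$. The network is drawn once and then held fixed. Put

$$
\zeta=\frac{\chi-2}{\chi-1},\qquad \mathcal F_s'=\{\eta\in\mathcal F_s:\ \|\theta(1)\|\ge1/10\}.
$$

A rate is called *exact* for a class of estimators if one member attains it in $O_P$ uniformly over $\mathcal F'_s$, while every member has, at some path, an error of at least that order with probability bounded away from zero.

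**Theorem 4.1.** *Let Assumption 1 hold with Gaussian errors and $N\to\infty$. For each $\varepsilon>0$, the following holds on a set of networks with probability at least $1-\varepsilon$ for large $N$, with constants depending on $\varepsilon$ and $\chi$.*

*(i) The exact rate for $w^*$ over all estimators is $T^{-1/q}\|\pi\|_p$, and Algorithm 1 attains it.*

*(ii) The exact rate over PTVMA estimators satisfying Assumption 4 is $T^{-1/3}\|\pi\|_2^{2/3}$, for both $s=1$ and $s=2$.*

*For $s=1$ these rates are as follows.*

| Exponent | All estimators | PTVMA |
|---|---|---|
| $\chi>3$ | $(NT)^{-1/3}$ | $(NT)^{-1/3}$ |
| $\chi=3$ | $(NT)^{-1/3}$ | $(NT)^{-1/3}(\log N)^{1/3}$ |
| $5/2<\chi<3$ | $(NT)^{-1/3}$ | $N^{-2\zeta/3}T^{-1/3}$ |
| $\chi=5/2$ | $(NT)^{-1/3}(\log N)^{2/3}$ | $N^{-2/9}T^{-1/3}$ |
| $2<\chi<5/2$ | $N^{-\zeta}T^{-1/3}$ | $N^{-2\zeta/3}T^{-1/3}$ |

*For $s=2$, the rate in (i) is $(NT)^{-2/5}$ if $\chi>8/3$, $(NT)^{-2/5}(\log N)^{3/5}$ if $\chi=8/3$, and $N^{-\zeta}T^{-2/5}$ if $\chi<8/3$.*

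**Remark 4.1.** At $\chi=5/2$ and $s=1$, the ratio of the two rates is $N^{1/9}(\log N)^{-2/3}$. LSW simulate a power-law layer with this exponent, although the rest of their design differs from ours.

**Remark 4.2.** Inequality (B.1) below holds for any leaders with $J(i)\notin\{i,i+1\}$. It shows that if one node is followed by a fixed fraction of the population, the minimax rate is $T^{-1/q}$. The cross-section then brings no gain in rate.

## 5 Conclusion

For a fixed number of predictors and non-degenerate weights, the accuracy of time-varying model averaging weights is governed by the $\ell_{3/2}$ norm of influence under Lipschitz smoothness, and by the $\ell_{5/3}$ norm under two derivatives. When influence is evenly spread, PTVMA converges at essentially the square of the previously established rate and is optimal for Lipschitz paths. With hubs it can be polynomially suboptimal, and node-specific windows remove the loss. Diverging numbers of layers, unknown smoothness and data-driven bandwidths for PTVMA are not covered here.

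## Appendix A: Proofs of the general results

Write $S_t=N^{-1}Z_{t-1}^\top Z_{t-1}$, $e_t=N^{-1}Z_{t-1}^\top\epsilon_t$, $\theta_t=\theta(\tau_t)$ and $G_t=G(\eta(\tau_t))$.

**Lemma A.1.** *Under Assumption 1:*

*(i) $\mathsf E\|Z_{j,t}\|^2\le C$.*

*(ii) For $\theta,\theta'\in\Theta$, $\|a\|_\infty\le3$ and $j\ge1$,*

$$
\|V_j(\theta)\|\le Cv_j,\quad \|G(\theta,a)\|\le C,\quad\|G(\theta,a)-G(\theta',a)\|\le C\|\theta-\theta'\|,\quad\|\mathsf ES_t-G_t\|\le C/T .
$$

*(iii) For any interval of $n$ dates, with the maximum taken over its subintervals $I$,*

$$
\mathsf E\max_I\Big(\Big\|\sum_{t\in I}(S_t-\mathsf ES_t)\Big\|+\Big\|\sum_{t\in I}e_t\Big\|\Big)\le Cn^{1/2}\|v\|_2 .
$$

*Proof.* Iterating (2.1) gives $Y_t=\sum_{l\ge0}\Psi_{t,l}\{X\gamma(\tau_{t-l})+\epsilon_{t-l}\}$. Here $\Psi_{t,l}$ is a sum of products of factors $\beta_k(\cdot)W_k$ and $\alpha_i(\cdot)I$ with total lag $l$. Each product has between $l/(P+1)$ and $l$ factors. With the coefficients replaced by their bounds, all products of $i$ factors add up to $\rho^{i/2}\bar A^i$. Hence, entrywise,

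$$
|\Psi_{t,l}|\le\varrho^lD,\qquad\varrho=\rho^{1/(2P+2)}<1 .
$$

By telescoping, changing every coefficient by at most $x$ within $\Theta$ changes $\Psi_{t,l}$ entrywise by at most $Clx\varrho^lD$.

Since $W_kD\le C\bar AD\le CD$, column $k$ of $Z_{t-1}$ equals $z_t^k+\sum_{l\ge1}B_{t,l}^k\epsilon_{t-l}$, where $z_t^k$ and $B_{t,l}^k$ are deterministic, $\|z_t^k\|_\infty\le C$ and $|B_{t,l}^k|\le C\varrho^lD$. The row sums of $D$ are bounded, so (i) follows. Moreover,

$$
(\mathsf ES_t)_{kk'}=N^{-1}z_t^{k\top}z_t^{k'}+N^{-1}\sum_{l,i,j}a_j(\tau_{t-l})(B_{t,l}^k)_{ij}(B_{t,l}^{k'})_{ij},
$$

and $N^{-1}\sum_iD_{ij}^2\le Cv_j$. This gives (2.2) and the first two bounds in (ii). The telescoping bound with $x=\|\theta-\theta'\|$ gives the third. For the fourth, the parameters entering at lag $l$ differ from their values at date $t$ by at most $Cl/T$, and $\sum_ll^2\varrho^l<\infty$.

For (iii), expand $(S_t-\mathsf ES_t)_{kk'}$ into the centred versions of the terms

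$$
N^{-1}\epsilon_{t-l}^\top B_{t,l}^{k\top}B_{t,l'}^{k'}\epsilon_{t-l'}
$$

and linear terms of the form $N^{-1}z_t^{k\top}B_{t,l}^{k'}\epsilon_{t-l}$. For fixed lags, each is a martingale difference sequence in $t$. The linear terms have $L^2$ norm at most $C\varrho^l\|v\|_2$. By the fourth moment condition, the quadratic terms have $L^2$ norm at most $C\varrho^{l+l'}N^{-1}\|D^\top D\|_F$. The entries of $DD^\top$ are nonnegative and bounded, so

$$
\|D^\top D\|_F^2=\|DD^\top\|_F^2\le C\,\mathbf 1^\top DD^\top\mathbf 1=CN^2\|v\|_2^2 .
$$

Finally, $e_t$ is a martingale difference with $L^2$ norm at most $CN^{-1/2}\le C\|v\|_2$. Apply Doob's inequality to each sequence and sum over the lags. ∎

**Proof of Theorem 3.1.** Choose $(\theta+b,a+\delta)\in\mathcal N_\eta(r)$ at which $\psi$ differs from $\psi(\eta(1))$ by at least $2\omega_\eta(r)/3$. Let $\varphi(x)=(1-x^2)_+^2$, and put

$$
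h_0=(16\|b\|/L)^{1/s},\qquad h_j=(16|\delta_j|/L)^{1/s}.
$$

Define $\eta'$ by

$$
\theta'(\tau)=\theta(\tau)+b\,\varphi\Big(\frac{1-\tau}{h_0}\Big),\qquad a_j'(\tau)=a_j(\tau)+\delta_j\,\varphi\Big(\frac{1-\tau}{h_j}\Big),
$$

omitting any bump of height zero. For large $T$, all heights are small and all widths are below one. Since $|\varphi'|\le2$ and $\varphi'$ is $8$-Lipschitz, $\eta'\in\mathcal F_s$.

The two paths agree for $\tau\le0$, so the initial observations have the same law. Given the past, the $y_{jt}$ are independent normal variables with variances in $[1/2,2]$. The chain rule and Lemma A.1(i) bound the Kullback–Leibler divergence by

$$
\mathrm{KL}\le CN(Th_0+1)\|b\|^2+C\sum_j(Th_j+1)\delta_j^2
\le C\big(NT\|b\|^q+T\|\delta\|_q^q+N\|b\|^2+\|\delta\|_2^2\big).
$$

The first two terms in the last bracket are at most $r^q$ each. By Hölder's inequality and Assumption 1(iii), the last two are each at most

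$$
r^2N^{1-2/q}T^{-2/q}=r^2(N/T^{2s})^{1/(2s+1)}\le r^2 .
$$

Every test between two laws has maximal error probability at least $e^{-\mathrm{KL}}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the target closer to $\widehat\psi$. ∎

**Proof of Theorem 3.2.** We first treat the pilot estimator. Put $x_t=(t-T)/n_0$ and $\phi_t=(1,x_t)^\top$. Assumption 1(iii) gives $n_0\ge\log T$. By Lemma A.1, summation by parts and Assumption 2, the matrix $n_0^{-1}\sum_t\phi_t\phi_t^\top\otimes S_t$ has a bounded inverse with probability tending to one.

Let $\bar\theta_t$ be the Taylor polynomial of $\theta(\cdot)$ of degree $s-1$ at $\tau=1$, evaluated at $\tau_t$. The regression error is the above inverse times

$$
n_0^{-1}\sum_t\phi_t\otimes\{S_t(\theta_t-\bar\theta_t)+e_t\}=O_P\big((n_0/T)^s+(Nn_0)^{-1/2}\big)=O_P\big((NT)^{-1/q}\big).
$$

Rounding preserves this order. So, for some $r_0$ and with probability at least $1-\varepsilon/2$, $\tilde\theta$ is one of the at most $(2r_0+1)^d$ grid points within $r_0(NT)^{-1/q}$ of $\theta(1)$.

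Fix such a point $\vartheta$, and run Steps 2 and 3 with $\vartheta$ in place of $\tilde\theta$. Then $\mathcal V$, $\ell_j$ and $n_j$ are deterministic. Constants may now depend on $r_0$.

By Auerbach's lemma, $(\mathcal V,\|\cdot\|_p)$ has a basis of unit vectors $x^1,\dots,x^{d'}$, with $d'\le d^2+1$, whose coordinate functionals have norm one. Hence $\ell_j^{1/p}\le\sum_i|x_j^i|$. Together with $\mathbf 1\in\mathcal V$, this yields

$$
1/N\le\ell_j\le1,\qquad\sum_j\ell_j\le(d^2+1)^p . \tag{A.1}
$$

It follows that $n_0\le n_j\le T$ and

$$
(n_j/T)^s\le4(\ell_j/T)^{1/q},\qquad n_j^{-1}\le T^{-2/q}\ell_j^{2/q-1}. \tag{A.2}
$$

Denote the weights in Step 3 by $c_{jt}$. They satisfy $\sum_tc_{jt}=1$, $\sum_tc_{jt}(T-t)=0$ and $|c_{jt}|\le4/n_j$. The residual equals $\epsilon_{jt}+\xi_{jt}$, where $\xi_{jt}=Z_{j,t-1}^\top(\theta_t-\vartheta)$. Because $n_j/T\ge(NT)^{-1/q}$, we have $\mathsf E\xi_{jt}^2\le C(n_j/T)^2$ inside the window. Decompose $\tilde a_j-a_j(1)=U_j+U_j'$ with

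$$
U_j=\sum_tc_{jt}\{a_j(\tau_t)-a_j(1)+\xi_{jt}^2\},\qquad
U_j'=\sum_tc_{jt}\{\epsilon_{jt}^2-a_j(\tau_t)+2\epsilon_{jt}\xi_{jt}\}.
$$

Then $\mathsf E|U_j|\le C(n_j/T)^s$. Given the past, the terms in braces in $U_j'$ have mean zero and are independent across $j$. They are therefore uncorrelated across $(j,t)$, and their variances are bounded.

Let $x\in\mathcal V$ with $\|x\|_p=1$. By (A.2),

$$
\mathsf E\big|x^\top(\tilde a-a(1))\big|\le CT^{-1/q}\Big\{\sum_j|x_j|\ell_j^{1/q}+\Big(\sum_jx_j^2\ell_j^{2/q-1}\Big)^{1/2}\Big\}\le CT^{-1/q}.
$$

The first sum is bounded by Hölder's inequality and (A.1). The second is at most $\sum_j|x_j|^p=1$, because $|x_j|^{2-p}\le\ell_j^{2/p-1}=\ell_j^{1-2/q}$.

Apply this bound to $x^1,\dots,x^{d'}$. The norm of the functional $x\mapsto x^\top(\tilde a-a(1))$ on $\mathcal V$ then has expectation at most $CT^{-1/q}$. By Markov's inequality and a union bound, there is $r\ge r_0$ such that, with probability at least $1-\varepsilon/2$, this norm is at most $rT^{-1/q}$ at all the grid points above.

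On the intersection of the two events, the Hahn–Banach theorem provides $\delta\in\mathbb R^N$ with $\|\delta\|_q\le rT^{-1/q}$ and $x^\top\delta=x^\top(\tilde a-a(1))$ for all $x\in\mathcal V$. By (2.2),

$$
G(\tilde\theta,\tilde a)=G(\tilde\theta,a(1)+\delta).
$$

Thus, for every $\Phi$, $\tilde\psi$ is the value of $\psi$ at a point of $\mathcal N_\eta(r)$. ∎

**Lemma A.2.** *Let $w$ and $\widehat w$ minimize $F(z)=z^\top Hz-2z^\top f$ and $\widehat F(z)=z^\top\widehat Hz-2z^\top\widehat f$ over $\mathscr W$, where $H$ and $\widehat H$ are symmetric. If $z^\top Hz\ge c\|z\|^2$ whenever $\mathbf 1^\top z=0$, then*

$$
\|\widehat w-w\|\le2\big(\|\widehat H-H\|+\|\widehat f-f\|\big)/c .
$$

*Proof.* The optimality of $w$ and of $\widehat w$ gives

$$
c\|\widehat w-w\|^2\le F(\widehat w)-F(w)\le(F-\widehat F)(\widehat w)-(F-\widehat F)(w)\le2\big(\|\widehat H-H\|+\|\widehat f-f\|\big)\|\widehat w-w\| .\qquad∎
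$$

**Proof of Corollary 3.1.** Problem (2.3) has $H=\Lambda^\top G\Lambda$ and $f=\Lambda^\top G\theta$. By Assumptions 2 and 3(i) and Lemma A.2, $w^*$ is Lipschitz in $(\theta,G)$ on a neighbourhood of fixed radius. Lemma A.1(ii) then gives

$$
\|w^*(\theta+b,a+\delta)-w^*(\theta,a)\|\le C\|b\|+C\sum_jv_j|\delta_j| .
$$

The upper bound follows from Hölder's inequality and $\|v\|_p\ge N^{-1/q}$.

Under Assumption 3(ii), the minimizer stays in the relative interior of $\mathscr W$ on a smaller fixed neighbourhood. There it solves linear first-order conditions whose matrix has a bounded inverse. So it has bounded second derivatives in $G$, and by (2.2),

$$
\big|w^{*m}(\theta,a+\delta)-w^{*m}(\theta,a)-g^{m\top}\delta\big|\le C\Big(\sum_jv_j|\delta_j|\Big)^2 . \tag{A.3}
$$

Take $m$ maximizing $\|g^m\|_p$. Choose $\delta$ with $\|\delta\|_q=rT^{-1/q}$ and $g^{m\top}\delta=rT^{-1/q}\|g^m\|_p$. Then

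$$
\omega_\eta(r)\ge\kappa'rT^{-1/q}\|v\|_p-Cr^2T^{-2/q}\|v\|_p^2 .
$$

The second term is negligible because $\|v\|_p\le C$. ∎

**Proof of Theorem 3.3.** Let $n=Th$, $\sigma_T=\|v\|_2n^{-1/2}$ and $I=\{t:T-2n\le t\le T\}$. If the $d_m$ are equal, the penalty is constant on $\mathscr W$ and we may set $\lambda=0$. Lemma A.1 and summation by parts give

$$
\sup_{(c_t)}\Big(\Big\|n^{-1}\sum_{t\in I}c_t(S_t-G_t)\Big\|+\Big\|n^{-1}\sum_{t\in I}c_te_t\Big\|\Big)=O_P(\sigma_T+1/T), \tag{A.4}
$$

where the supremum is over scalar sequences whose maximum modulus and total variation are bounded by a fixed constant.

Let $\Lambda_t$ be the value of $\Lambda$ at $\eta(\tau_t)$. It is Lipschitz in $\tau_t$. Choose an affine function $\bar\Lambda_t$ of $t$ with $\max_I\|\Lambda_t-\bar\Lambda_t\|\le Cb_T$ as follows. In general, take $\bar\Lambda_t=\Lambda_T$ and $b_T=h$. If $\theta(\cdot)$ is constant and $a(\cdot)$ is affine on $[0,1]$, then $G_t$ is affine, and we take the first-order Taylor polynomial and $b_T=h^2$.

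Fix $t_0\in[T-n,T]$, and now put $x_t=(t-t_0)/n$ and $\phi_t=(1,x_t)^\top$. By (A.4) and Assumption 2, the matrices

$$
n^{-1}\sum_t\mathcal K(x_t)\phi_t\phi_t^\top\otimes\Pi_mS_t\Pi_m^\top
$$

have bounded inverses, uniformly in $t_0$ and $m$, with probability tending to one. The vector $\Pi_m(\widehat\Lambda^m_{t_0}-\bar\Lambda^m_{t_0})$ is the first block of this inverse times

$$
n^{-1}\sum_t\mathcal K(x_t)\phi_t\otimes\Pi_m\{S_t(\theta_t-\bar\Lambda_t^m)+e_t\}.
$$

Use (A.4) and the identity $\Pi_mG_t\theta_t=\Pi_mG_t\Lambda_t^m$ to obtain

$$
\max_{T-n\le t\le T}\|\widehat\Lambda_t-\Lambda_t\|=O_P(b_T+\sigma_T+1/T). \tag{A.5}
$$

Let $k_t$ be the kernel weights in (2.4), normalized to sum to one, and let $\bar\tau=\sum_tk_t\tau_t$. Then $1-\bar\tau\asymp h$. After rescaling and dropping a constant, (2.4) has the form in Lemma A.2 with

$$
\widehat H=\sum_tk_t\widehat\Lambda_t^\top S_t\widehat\Lambda_t,\qquad
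\widehat f=\sum_tk_t\widehat\Lambda_t^\top(S_t\theta_t+e_t)+O\Big(\frac{\lambda}{Nn}\Big).
$$

Since $\sum_tk_t(\|S_t\|+\|e_t\|)=O_P(1)$, (A.5) lets us replace $\widehat\Lambda_t$ by $\Lambda_t$. Next, (A.4) lets us replace $S_t$ by $G_t$ and drop $e_t$. The resulting averages differ by $O(b_T)$ from the values of $H$ and $f$ at $\eta(\bar\tau)$. Lemma A.2 yields

$$
\widehat w_T=w^*(\eta(\bar\tau))+O_P\Big(b_T+\sigma_T+\frac1T+\frac{\lambda}{Nn}\Big). \tag{A.6}
$$

As $\|w^*(\eta(\bar\tau))-w^*(\eta(1))\|\le Ch$ and $1/T=o(h)$, part (i) follows.

We turn to part (ii), where $\lambda/(Nn)\le C\sigma_T$. Let $R\ge1$ be a large constant.

*Case 1: $h\ge R\Delta_T$.* Choose $m$ with $\|g^m\|_1\ge\kappa'\|v\|_1$. For a small constant $c_1$, take $\theta(\cdot)\equiv\theta^0$ and

$$
a_j(\tau)=a_j^0+c_1\min(1-\tau,1)\operatorname{sign}(g_j^m).
$$

This path lies in $\mathcal F_2$. By (A.3),

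$$
w^{*m}(\eta(\bar\tau))-w^{*m}(\eta(1))=c_1(1-\bar\tau)\|g^m\|_1+O(h^2)\ge ch .
$$

In (A.6) we have $b_T+1/T=o(h)$ and $\sigma_T=\Delta_T^{3/2}h^{-1/2}\le R^{-3/2}h$. The constants there do not depend on $R$. For $R$ large enough, the error is at least $ch/2\ge c\Delta_T/2$ with probability at least $1/2$. Fix such an $R$.

*Case 2: $h<R\Delta_T$.* Note that $T\Delta_T\ge(T^2/N)^{1/3}\ge\log T$. For large $T$, $\widehat w_T$ depends only on the last $n_1=\lceil3RT\Delta_T\rceil$ observations. Choose $m$ with $\|g^m\|_2\ge\kappa'\|v\|_2$, and compare the constant paths $(\theta^0,a^0)$ and $(\theta^0,a^0+\delta)$, where

$$
\delta=c_2n_1^{-1/2}g^m/\|g^m\|_2 .
$$

By (A.3), their optimal weights differ by at least $c\|v\|_2n_1^{-1/2}\ge c'\Delta_T$. It suffices to show that the two laws of the last $n_1$ observations are within total variation distance $1/2$, since every test then has maximal error probability at least $1/4$.

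Stack these observations as $U+U'$, where $U'$ is the contribution of the errors dated $T-n_1-n_2$ or earlier and $n_2=\lceil C_1n_1\rceil$. The proof of Lemma A.1 gives $\mathsf E\|U'\|^2\le CNn_1\varrho^{2n_2}$. The vector $U$ is Gaussian and independent of $U'$.

Let $B$ be the block triangular matrix that maps the last $n_1$ observations to their errors when initial values and covariates are set to zero. Then $\|B\|_F^2\le2Nn_1$, so

$$
\operatorname{Cov}(U)\succeq\tfrac12(B^\top B)^{-1}\succeq(4Nn_1)^{-1}I .
$$

Condition on $U'$ and use Pinsker's inequality for a Gaussian shift. Under either path, the total variation distance between $U+U'$ and $U$ is at most $CNn_1\varrho^{n_2}$. This tends to zero for large $C_1$, since $Nn_1\le T^3$ and $n_1\ge\log T$.

Finally, $U$ is the same function of the last $n_1+n_2$ error vectors under both paths. Its two laws have divergence at most $C(n_1+n_2)\|\delta\|_2^2\le Cc_2^2$. For small $c_2$, Pinsker's inequality completes the proof. ∎

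## Appendix B: Verification for power-law networks

**Proof of Theorem 4.1.** We verify Assumptions 2 and 3 and show that $\|v\|_\nu\asymp\|\pi\|_\nu$ for $\nu=1,p,2$.

*Step 1: Identification.* The two layers share no edge and have one unit entry per row. The contribution of the most recent error therefore gives $G\succeq I/2$, which is Assumption 2. The matrix $\Lambda$ is diagonal with entries $(G\theta)_k/G_{kk}$. Hence $\|\Lambda(1,-1)^\top\|\ge c\|\theta\|$, and Assumption 3(i) holds throughout $\mathcal F_s'$.

Direct calculation gives, for $w^1+w^2=1$,

$$
\mathcal R(w)=\frac{\det G}{G_{11}G_{22}}\Big\{(w^1)^2\beta_2^2G_{22}+(w^2)^2\beta_1^2G_{11}-2w^1w^2\beta_1\beta_2G_{12}\Big\}.
$$

Thus $w^{*k}=\beta_k(G\theta)_k/(\theta^\top G\theta)$ whenever both of these numbers are positive.

*Step 2: Followers bound the gradient from below.* Take $\theta^0=(1/5,1/5)$, $a^0=\mathbf 1$ and $A=(W_1+W_2)/5$. With $\iota_j$ the $j$th unit vector, put

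$$
x_j=\sum_{l\ge0}\|A^l\iota_j\|^2,\qquad y_j=\frac15\sum_{l\ge0}\langle W_2A^l\iota_j,A^{l+1}\iota_j\rangle .
$$

At $\theta^0$ and for any $a$,

$$
N\theta^\top G\theta=\sum_ja_j(x_j-1),\qquad N\beta_2(G\theta)_2=\sum_ja_jy_j .
$$

The matrix $W_2$ is orthogonal, so the Cauchy–Schwarz inequality gives $y_j\le x_j/5$. All entries are nonnegative and $A\ge W_2/5$, so $y_j\ge x_j/25$. The row sums of $A^l$ equal $(2/5)^l$, so the average $\bar x$ of the $x_j$ lies in $(1,25/21]$. At $a^0$ we also have $G_{11}\ge1$ and $G_{12}\ge0$. Therefore

$$
w^{*2}\ge\frac{\bar x}{25(\bar x-1)}\ge\frac14,\qquad w^{*1}\ge\frac{1}{25(\bar x-1)}>\frac15 ,
$$

which is Assumption 3(ii).

Let $F_j$ be the number of followers of $j$ in layer 1. Then $x_j\ge1+F_j/25$, and

$$
g_j^1=\frac{w^{*2}(x_j-1)-y_j}{N(\bar x-1)},\qquad w^{*2}(x_j-1)-y_j\ge\frac{x_j}{20}-\frac14\ge\frac{F_j-100}{500}.
$$

Consequently,

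$$
|g_j^1|\ge\frac{(F_j-100)_+}{500N}. \tag{B.1}
$$

*Step 3: The follower counts.* Fix $\nu\in[1,2]$. Since $\pi_1\to0$, for large $N$ we have $\pi_j\le\mathsf P(J(i)=j)\le2\pi_j$ whenever $j\notin\{i,i+1\}$. Since $N\pi_j\asymp(N/j)^{1/(\chi-1)}$, there is $c_0>0$ with $N\pi_j\ge400$ for all $j\le c_0N$. Define

$$
\Sigma=\sum_{j\le c_0N}\pi_j^\nu,\qquad
\Xi=\sum_{j\le c_0N}\pi_j^{\nu-1}F_j=\sum_i\pi_{J(i)}^{\nu-1}\mathbb 1\{J(i)\le c_0N\}.
$$

As $\pi$ is decreasing, $\Sigma\ge c\|\pi\|_\nu^\nu\ge cN^{1-\nu}$. Also $\mathsf E\Xi\ge(N-2)\Sigma$ and $\operatorname{Var}\Xi\le2N\pi_1^{\nu-1}\Sigma$. Hence

$$
\frac{\operatorname{Var}\Xi}{(\mathsf E\Xi)^2}\le\frac{C(N\pi_1)^{\nu-1}}{N}\le C\pi_1\to0 ,
$$

and $\Xi\ge N\Sigma/2$ with probability tending to one. Since $100\sum_{j\le c_0N}\pi_j^{\nu-1}\le N\Sigma/4$, on this event Hölder's inequality gives

$$
N\Sigma/4\le\sum_{j\le c_0N}\pi_j^{\nu-1}(F_j-100)\le\Sigma^{1-1/\nu}\|(F-100)_+\|_\nu .
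$$

With (B.1), this proves $\|g^1\|_\nu\ge c\|\pi\|_\nu$.

*Step 4: Indirect influence.* We show that $\mathsf E\|v\|_\nu\le C\|\pi\|_\nu$. This is immediate for $\nu=1$, so let $1<\nu\le2$. That influence inherits the tail of the degrees is familiar for PageRank (Chen, Litvak and Olvera-Cravioto, 2017). We give a direct argument for the norm needed here.

Let $i_0,i_1,\dots$ be a walk that starts at a uniform node and moves from $i$ to $J(i)$ or $i+1$ with equal probability. Let $\mu_l$ be the law of $i_l$ given the network. Then $v=\sum_{l\ge0}2^{-l/2}\mu_l$. Fix $l$ and put, with indices modulo $N$,

$$
b(j)=\sum_{k=0}^l\big(1/N+2l\pi_{j-k}\big),\qquad\text{so that}\qquad\|b\|_\nu\le(l+1)(2l+1)\|\pi\|_\nu .
$$

Reveal a leader only when the walk first uses it. Each of $i_0,\dots,i_l$ lies at most $l$ ring steps after the starting point or after a revealed leader. At most $l$ leaders are revealed, and each has conditional law bounded by $2\pi$. A union bound gives $\mathsf P(i_k=j)\le b(j)$ for $k\le l$.

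Now run a second walk $i'$ independently on the same network, and condition on $i_0,\dots,i_l$. Until it enters $\{i_0,\dots,i_l\}$, the second walk uses only leaders that the first walk has not revealed. By the same union bound, it first enters that set at node $j$, by time $l$, with probability at most $b(j)$. Thus

$$
\mathsf E[\mu_l(i_l)\mid i_0,\dots,i_l]=\mathsf P(i_l'=i_l\mid i_0,\dots,i_l)\le\sum_{k=0}^lb(i_k).
$$

The map $x\mapsto x^{\nu-1}$ is concave and subadditive, so

$$
\mathsf E\|\mu_l\|_\nu^\nu=\mathsf E\,\mu_l(i_l)^{\nu-1}\le\sum_{k=0}^l\mathsf E\,b(i_k)^{\nu-1}\le(l+1)\|b\|_\nu^\nu .
$$

Hence $\mathsf E\|\mu_l\|_\nu\le(l+1)^2(2l+1)\|\pi\|_\nu$. Summing against $2^{-l/2}$ proves the claim.

*Step 5: The rates.* Lemma A.1(ii) gives $|g_j^1|\le Cv_j$. By Steps 3 and 4 and Markov's inequality, with probability at least $1-\varepsilon$ for large $N$,

$$
\|g^1\|_\nu\asymp\|v\|_\nu\asymp\|\pi\|_\nu,\qquad\nu=1,p,2 .
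$$

On these networks, Assumption 3 holds at $(\theta^0,a^0)$. Part (i) follows from Theorems 3.1 and 3.2 and Corollary 3.1. Part (ii) follows from Theorem 3.3, since $d_1=d_2$. All paths used in the lower bounds belong to $\mathcal F_s'$. Finally, $\pi_j\asymp N^{-\zeta}j^{-1/(\chi-1)}$ gives

$$
\|\pi\|_\nu\asymp\begin{cases}N^{1/\nu-1},&\chi>1+\nu,\\ N^{1/\nu-1}(\log N)^{1/\nu},&\chi=1+\nu,\\ N^{-\zeta},&\chi<1+\nu,\end{cases}
$$

which yields the stated rates. ∎
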